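# A short convergence proof for inertial proximal alternating minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and He proved that bounded sequences generated by their inertial proximal alternating algorithm for $L(x,y)=f(x)+R(x,y)+g(y)$ have finite length and converge to critical points. Besides standard regularity conditions and a bound on the inertia, they assume that $H(z,w)=L(z)+m_1\|z-w\|^2$ is a Kurdyka-Łojasiewicz function. We give a short, self-contained proof under the same assumptions. We apply the Kurdyka-Łojasiewicz inequality at auxiliary points, chosen so that one quantity controls both the slope and the next decrease of $H$. The step lengths are then bounded by the terms of a telescoping series. The proof needs no recurrence for the step lengths, no uniformized inequality, and no induction to confine the iterates.

**Keywords:** nonconvex nonsmooth optimization; inertial algorithm; alternating minimization; Kurdyka-Łojasiewicz inequality; finite length

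## 1 Introduction

Many models in imaging and data analysis consist of two nonsmooth terms and a smooth coupling between them. They lead to the minimization of

$$L(x,y)=f(x)+R(x,y)+g(y),\qquad z=(x,y)\in\mathbb R^n\times\mathbb R^m .$$

Attouch, Bolte, Redont and Soubeyran [1] treated this problem without convexity by alternating proximal steps. Zhang and He [2] added inertial terms, in the tradition of [3], and studied the iteration

$$x_{k+1}\in\operatorname*{argmin}_x\Big\{L(x,y_k)+\frac{1}{2\lambda_k}\|x-x_k\|^2+\alpha_k\langle x,x_k-x_{k-1}\rangle\Big\},\tag{1}$$

$$y_{k+1}\in\operatorname*{argmin}_y\Big\{L(x_{k+1},y)+\frac{1}{2\mu_k}\|y-y_k\|^2+\beta_k\langle y,y_k-y_{k-1}\rangle\Big\}.\tag{2}$$

Their assumptions, which we keep throughout, are the following.

- (H1) The functions $f$ and $g$, with values in $(-\infty,\infty]$, are proper and lower semicontinuous.
- (H2) The coupling $R$ is real-valued and of class $C^1$.
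- (H3) On each bounded set, $\nabla R$ is Lipschitz.
- (H4) $L$ is bounded below.
- (H5) $\lambda_k\in[\lambda_-,\lambda_+]$, $\mu_k\in[\mu_-,\mu_+]$, $\alpha_k\in[0,\alpha]$ and $\beta_k\in[0,\beta]$, where $\lambda_-,\mu_->0$.
- (H6) $\sigma>\max\{\alpha,\beta\}\max\{\lambda_+,\mu_+\}(\sigma^2+1)$ for some $\sigma>0$.

Their main result [2, Theorem 3.1] involves the function

$$H(z,w)=L(z)+m_1\|z-w\|^2,\tag{3}$$

where $m_1>0$ is a constant determined by the parameters. It says that if $H$ is a Kurdyka-Łojasiewicz (KL) function and the iterates $z_k=(x_k,y_k)$ are bounded, then they have finite length and converge to a critical point of $L$. We prove this statement for an arbitrary $m_1>0$.

The proof in [2] follows a scheme developed in [1, 4, 5] and adapted to inertial methods in [6, 7]. The same scheme underlies the abstract theorems of [8, 9] and recent work such as [10]. It has to overcome two obstacles.

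The first is a mismatch of indices. Write $d_k=\|z_k-z_{k-1}\|$. The slope of $H$ at $(z_k,z_{k-1})$ is controlled by $d_k+d_{k-1}$, whereas the next decrease of $H$ controls $d_{k+1}^2$. The KL inequality therefore bounds only $d_{k+1}^2/(d_k+d_{k-1})$. This bound must be converted into a linear recurrence, which must then be summed.

The second is that the KL inequality is local. One either proves by induction that the iterates stay in a small ball [4, 6], or studies the set of all cluster points and makes the inequality uniform near it [2, 5, 8, 9].

We remove the mismatch by using the freedom in the second argument of $H$. With $s_k^2=d_k^2+d_{k-1}^2$, we find points $w_k$ and constants $c,C>0$ such that

$$H(z_k,w_k)-H(z_{k+1},w_{k+1})\ge cs_k^2,\qquad \operatorname{dist}(0,\partial H(z_k,w_k))\le Cs_k .$$

The same $s_k$ appears in both estimates, so the KL inequality telescopes at once. Locality is handled by a single monotone sequence built from the truncated distance to one cluster point. We also merge (1) and (2) into one inequality, from which all the preliminary estimates follow.

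These devices have antecedents. Direct telescoping is the discrete form of Łojasiewicz's argument for gradient flows, used for explicit descent methods by Absil, Mahony and Andrews [11]. The two estimates above are of the type called explicit in [8], and our point is that the implicit scheme (1)-(2) can be put in this form. Perturbing an energy to improve its dissipation is classical for second-order systems [12], and energies containing past steps appear in [6, 7, 13]. The KL inequality is applied at auxiliary points in [9] and in the work discussed there, in order to treat inexact proximal steps. The truncated distance is a compressed form of the usual trapping argument.

Section 2 fixes the definitions, Section 3 contains the whole proof, and Section 4 compares it with the original one.

## 2 Preliminaries

All norms are Euclidean. Let $F:\mathbb R^N\to(-\infty,\infty]$ be proper and lower semicontinuous, and let $F(u)<\infty$. The *Fréchet subdifferential* $\hat\partial F(u)$ consists of the vectors $v$ such that

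$$F(u')\ge F(u)+\langle v,u'-u\rangle+o(\|u'-u\|)\quad\text{as }u'\to u .$$

The *limiting subdifferential* $\partial F(u)$ consists of the limits of sequences $v_j\in\hat\partial F(u_j)$ with $u_j\to u$ and $F(u_j)\to F(u)$. It contains $\hat\partial F(u)$. Both sets are empty where $F=\infty$. A point $u$ is *critical* if $0\in\partial F(u)$.

It follows from these definitions that adding a $C^1$ function translates both subdifferentials by its gradient (see [14, Exercise 8.8]). In particular,

$$v\in\partial L(z)\quad\Longrightarrow\quad\big(v+2m_1(z-w),\,2m_1(w-z)\big)\in\partial H(z,w).\tag{4}$$

**Definition 2.1** (see [1, 5]) The function $F$ has the *KL property* at $\bar u$ if there are $\eta>0$, a neighborhood $U$ of $\bar u$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$\varphi'\big(F(u)-F(\bar u)\big)\operatorname{dist}(0,\partial F(u))\ge1\tag{5}$$

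whenever $u\in U$ and $0<F(u)-F(\bar u)<\eta$. It is a *KL function* if it has this property at every $\bar u$ with $\partial F(\bar u)\neq\emptyset$.

## 3 The convergence of the algorithm

Let $z_k=(x_k,y_k)$ satisfy (1)-(2) for $k\ge1$. The initial points $z_0,z_1$ are arbitrary, except that $g(y_1)<\infty$, so that the first subproblem is not identically $+\infty$. Each subproblem is then proper, lower semicontinuous and coercive. Thus the iterates exist, and $L(z_k)<\infty$ for $k\ge2$. Put

$$d_k=\|z_k-z_{k-1}\|,\qquad s_k=\sqrt{d_k^2+d_{k-1}^2},\qquad \gamma=\max\{\alpha,\beta\},\qquad a=\frac1{2\max\{\lambda_+,\mu_+\}} .$$

Since $\sigma^2+1\ge2\sigma$, assumption (H6) gives $\gamma<a$.

Let $p_k=\big(\alpha_k(x_k-x_{k-1}),\,\beta_k(y_k-y_{k-1})\big)$, so that $\|p_k\|\le\gamma d_k$, and define the $C^1$ function

$$E_k(z)=R(x,y_k)+R(x_{k+1},y)-R(x,y)+\frac{\|x-x_k\|^2}{2\lambda_k}+\frac{\|y-y_k\|^2}{2\mu_k}+\langle p_k,z-z_k\rangle .$$

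Up to an additive constant, $L+E_k$ is the sum of the objective in (1), which depends only on $x$, and the objective in (2), which depends only on $y$. Hence

$$L(z_{k+1})+E_k(z_{k+1})\le L(z)+E_k(z)\qquad\text{for all }z.\tag{6}$$

This is the only property of the algorithm that we use.

### 3.1 A sufficient decrease property

**Lemma 3.1** *Assume (H1)-(H6). Set $c=(a-\gamma)/2>0$ and $e_k=L(z_k)+\frac a2d_k^2+cs_k^2$. Then, for $k\ge2$,*

$$e_k-e_{k+1}\ge cs_k^2,\qquad 0\le e_k-L(z_k)\le as_k^2.\tag{7}$$

*Consequently, $e_k$ decreases to a finite limit $L^*$, $s_k\to0$, and $L(z_k)\to L^*$.*

*Proof* Take $z=z_k$ in (6). The three terms of $E_k$ involving $R$ add up to $R(x_{k+1},y_k)$ both at $z_k$ and at $z_{k+1}$, so

$$L(z_{k+1})+ad_{k+1}^2\le L(z_k)+\gamma d_kd_{k+1}\le L(z_k)+\frac\gamma2s_{k+1}^2 .$$

Therefore

$$e_{k+1}=L(z_{k+1})+ad_{k+1}^2-\frac\gamma2s_{k+1}^2+\frac a2d_k^2\le L(z_k)+\frac a2d_k^2=e_k-cs_k^2 .$$

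The second part of (7) holds because $d_k\le s_k$ and $c\le a/2$. The limits follow from (7) and (H4). □

### 3.2 Norm estimate of the subgradients

**Lemma 3.2** *Assume (H1)-(H6), and let $\{z_k\}$ be bounded.*

(i) *There are $b>0$ and $v_k\in\hat\partial L(z_k)$ such that $\|v_k\|\le bs_k$ for $k\ge2$.*

(ii) *Every cluster point $z^*$ of $\{z_k\}$ satisfies $L(z^*)=L^*$ and $0\in\partial L(z^*)$.*

*Proof* (i) By (6), the vector $v_{k+1}=-\nabla E_k(z_{k+1})$ belongs to $\hat\partial L(z_{k+1})$. Explicitly,

$$-v_{k+1}=\big(\nabla_xR(x_{k+1},y_k)-\nabla_xR(x_{k+1},y_{k+1}),\,0\big)+\Big(\frac{x_{k+1}-x_k}{\lambda_k},\frac{y_{k+1}-y_k}{\mu_k}\Big)+p_k .$$

So we may take $b=\ell+1/\min\{\lambda_-,\mu_-\}+\gamma$, where $\ell$ is a Lipschitz constant of $\nabla R$ on the bounded set $\{(x_i,y_j):i,j\ge0\}$.

(ii) Along a subsequence with $z_k\to z^*$, we also have $z_{k+1}\to z^*$ and $p_k\to0$. Thus $E_k(z_{k+1})$ and $E_k(z^*)$ both tend to $R(z^*)$, and (6) with $z=z^*$ gives $L^*\le L(z^*)$. Lower semicontinuity gives the reverse inequality. Now $L(z_k)\to L(z^*)$ and $v_k\to0$, so $0\in\partial L(z^*)$ by definition. □

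### 3.3 The KL property of $H$ and convergence

**Lemma 3.3** *Assume (H1)-(H6). Let $H$ be a KL function for some $m_1>0$, let $\{z_k\}$ be bounded, and let $z^*$ be a cluster point. Then there are $\varepsilon>0$, $K\ge2$ and a nonincreasing sequence $\{r_k\}_{k\ge K}$ with limit $0$ such that*

$$d_k\le r_k-r_{k+1}\qquad\text{whenever }k\ge K\text{ and }\|z_k-z^*\|<\varepsilon.\tag{8}$$

*Proof* Subtracting a constant from $L$, we may assume that $L^*=0$. Let $w_k$ be any point at distance $\sqrt{(e_k-L(z_k))/m_1}$ from $z_k$. By (3) and (7),

$$H(z_k,w_k)=e_k,\qquad \|w_k-z_k\|\le\sqrt{a/m_1}\,s_k .$$

Hence (4) and Lemma 3.2(i) give

$$\operatorname{dist}(0,\partial H(z_k,w_k))\le Cs_k,\qquad C=b+4\sqrt{am_1}.$$

By (4) and Lemma 3.2(ii), $(z^*,z^*)$ is a critical point of $H$ with value $0$. Take $\eta,U,\varphi$ from Definition 2.1 at this point. Choose $\varepsilon>0$ so that $(z,w)\in U$ whenever $\|z-z^*\|<\varepsilon$ and $\|w-z\|<\varepsilon$. Choose $K\ge 2$ so that $e_k<\eta$ and $\|w_k-z_k\|<\varepsilon$ for $k\ge K$. The numbers $r_k=\frac Cc\varphi(e_k)$ decrease to $0$.

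Let $k$ be as in (8). If $s_k=0$, there is nothing to prove. Otherwise $e_k\ge cs_k^2>0$, and (5) at $(z_k,w_k)$ yields $C\varphi'(e_k)s_k\ge1$. By concavity and (7),

$$r_k-r_{k+1}\ge\frac Cc\varphi'(e_k)(e_k-e_{k+1})\ge C\varphi'(e_k)s_k^2\ge s_k\ge d_k.\tag{9}$$

This proves (8). □

**Theorem 3.1** (Convergence; Zhang and He [2]) *Assume (H1)-(H6). Let $H$ be a KL function for some $m_1>0$, and let $\{z_k\}$ be bounded. Then*

(i) *$\sum_k\|z_k-z_{k-1}\|<\infty$, or equivalently $\sum_k(\|x_k-x_{k-1}\|+\|y_k-y_{k-1}\|)<\infty$;*

(ii) *$\{z_k\}$ converges to a critical point of $L$.*

*Proof* Fix a cluster point $z^*$, which is critical by Lemma 3.2(ii). Take $\varepsilon$, $K$ and $r_k$ from Lemma 3.3, and put $\delta_k=\min\{\varepsilon,\|z_k-z^*\|\}$. For every $k\ge K$,

$$\delta_{k-1}-\delta_k\le r_k-r_{k+1}.$$

Indeed, if $\delta_k=\varepsilon$, the left side is at most $0$. If $\delta_k<\varepsilon$, it is at most $d_k$ by the triangle inequality, and (8) applies.

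Thus $\delta_k-r_{k+1}$ is nondecreasing. It tends to $0$ along a subsequence, because $z^*$ is a cluster point, and so it tends to $0$. Hence $\delta_k\to0$, that is, $z_k\to z^*$. This proves (ii). Now (8) applies to all large $k$, and summing it proves (i). □

**Remark 3.1** The theorem remains true if $L$, instead of $H$, is assumed to be a KL function. This also covers the degenerate choice $m_1=0$ in (3), which the formula for $m_1$ in [2] produces when $\alpha=\beta=0$.

Only Lemma 3.3 needs a change. Normalize $L^*=0$, and take $\eta$, $\varphi$ and a ball of radius $\varepsilon$ from the KL property of $L$ at $z^*$. Choose $K\ge2$ with $e_K<\eta$, and put

$$\psi(t)=2b\,\varphi(t/2)+2\sqrt{2at},\qquad\text{so that}\quad\psi'(t)=b\,\varphi'(t/2)+\sqrt{2a/t}.$$

Let $k$ be as in (8), with $s_k>0$, so that $e_k>0$. If $e_k\le2as_k^2$, then $\sqrt{2a/e_k}\,s_k\ge1$. Otherwise (7) gives $e_k/2<L(z_k)<\eta$, and so

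$$1\le\varphi'(L(z_k))\|v_k\|\le b\,\varphi'(e_k/2)s_k .$$

In both cases $\psi'(e_k)s_k\ge1$. Hence (9) holds with the concave function $\psi$ in place of $C\varphi$ and with $r_k=\psi(e_k)/c$. This splitting is in the spirit of the KL calculus rules of Li and Pong [15, Theorem 3.6] and Wang and Wang [16, Theorem 3.8].

## 4 Conclusion

We have proved the convergence theorem of [2] under its original hypotheses, using only the definitions and the elementary rule (4). The main step is to evaluate $H$ at $(z_k,w_k)$ instead of $(z_k,z_{k-1})$, which reduces the length estimate to the single line (9).

Several parts of the original argument are no longer needed: the uniformized KL inequality [2, Lemma 2.1], the summability lemma for second-order recurrences [2, Lemma 2.3], and the analysis of the cluster set [2, Lemma 3.6]. Inequality (6) replaces the separate treatment of the two blocks. The induction used in [4, 6] as an alternative to uniformization is not needed either.
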